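# DTW-Certified Anomaly Detection: A Short Proof and a Sharp Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate for a time-series anomaly detector should cover distortions of time as well as of amplitude. Liu, Alpcan, Leckie and Erfani state such a certificate in Dynamic Time Warping (DTW) distance, computed from a smoothing radius $r$ and two envelope statistics $R$ and $M$. Their printed definition of DTW admits only the diagonal alignment. Under that definition we prove their theorem in full, in a few lines. Under the standard definition, which they evidently intend, **the theorem is false, so no proof at full strength exists**. At their default hyperparameters, we exhibit a detector whose certified radius is $0.7$ and whose decision changes within DTW distance $0.6$. We give a short, self-contained proof of the radius $r-\sqrt{R^2-M^2}$ and show that no formula in $r,R,M$ can improve it. This proves the published theorem for every triple $(r,R,M)$ for which it is true, and refutes it for all others.

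## 1 Introduction

An adversary who tampers with a time series can alter when events occur as well as the values recorded. DTW measures both kinds of change, and attacks constrained in DTW are effective against deep time-series models [2]. Randomized smoothing [3], however, certifies a Euclidean ball. To obtain a DTW guarantee from it, one must find a DTW ball inside that Euclidean ball.

Liu et al. [1, Theorem 3.3] assert that a Euclidean radius $r$ yields the DTW radius

$$
e=\begin{cases}0,& r\le R,\\[2pt] \sqrt{M^2+r^2-R^2}-M,& r>R,\end{cases}\tag{1}
$$

where $R$ and $M$ are the total and the largest slack in the envelope of the input. Their argument imports a percentile smoothing lemma and the Keogh lower bound, proves a transfer lemma for strict lower bounds, and then minimizes the Keogh bound outside a ball. The minimization is incorrect (Appendix B), and the error affects the conclusion.

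We take a more direct route. An alignment of $x$ with $x'$ determines a re-timed copy $z$ of $x$. This copy lies within $\mathrm{DTW}(x,x')$ of $x'$, and within

$$S=\sqrt{R^2-M^2}$$

of $x$. The triangle inequality then gives the radius $r-S$. The argument needs no lower-bound function, transfer lemma or optimization problem.

The contributions are as follows:

- We prove the certificate $r-S$ for standard DTW from first principles, including the smoothing step. It covers deterministic and random scores, any number of channels and any warping window.
- We deduce the published theorem in full under its printed definition of DTW. Under the standard definition we deduce it whenever
$$
r\ge S\qquad\text{and}\qquad 2(r-S)(S-M)\le M^2.\tag{2}
$$
- We show that $r-S$ is optimal, and that under standard DTW the published theorem fails for every attainable triple outside (2).

## 2 Related Work

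**Certified Robustness.** Cohen et al. [3] derived the tight Euclidean certificate for Gaussian smoothing from the Neyman–Pearson lemma [6], with half-spaces as the extremal case. Salman et al. [4] recast it as a Lipschitz bound, and Chiang et al. [5] extended it to percentiles. Our Lemma 3.1 is a closed-ball form of the percentile bound. Its proof is the classical Neyman–Pearson argument, included so that nothing is imported. Our use of affine scores in counterexamples also follows [3].

**Bounds on DTW.** The warping band is due to Sakoe and Chiba [7]. Selecting one aligned pair for each time step is the idea behind the lower bound of Keogh and Ratanamahatana [8]; see [10] for a machine-checked treatment. The closest precedent for our Lemma 3.2 is due to Lemire [9, Proposition 2 and Corollary 1]. His triangle inequality through the envelope already yields $\|x-x'\|\le \mathrm{DTW}(x,x')+R$ for univariate series. We use monotonicity of the alignment to replace $R$ by the sharp constant $S$.

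**DTW Certificates.** The proposal to combine percentile smoothing with envelopes belongs to Liu et al. [1]. We know of no other proof of their theorem and no earlier correction.

## 3 DTW Certification of Smoothed Anomaly Detectors

### 3.1 Problem Setup

**Smoothed Detector.** An input $x\in\mathbb R^{T\times C}$ has time steps $x_1,\dots,x_T\in\mathbb R^C$. All norms are Euclidean, and $\Phi$ is the standard Gaussian distribution function. Let $f$ be a measurable real-valued score and let $\eta\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The score may have internal randomness independent of $\eta$. For $q\in(0,1)$, put

$$
h_q(x)=\sup\{u\in\mathbb R:\ \mathbb P[f(x+\eta)\le u]\le q\}.
$$

Fix $p\in(0,1)$ and a threshold $\gamma$. The detector is $d(x)=\mathbf 1\{h_p(x)>\gamma\}$.

**Distance Metrics.** An *alignment* $\pi$ is a path from $(1,1)$ to $(T,T)$ with steps $(1,0)$, $(0,1)$ or $(1,1)$. It stays in the band $|i-j|\le w$, where $w\ge1$. Define

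$$
\mathrm{DTW}(x,x')=\min_\pi\Big(\sum_{(i,j)\in\pi}\|x_i-x'_j\|^2\Big)^{1/2}.
$$

We call this *standard* DTW and use it unless stated otherwise. The *printed* definition in [1, Section 3.1] also requires $\pi$ to have exactly $T$ pairs. This appears to be a slip, since it excludes all the warping discussed in that paper.

**Envelope Statistics.** Let $U_{i,k}$ and $L_{i,k}$ be the maximum and minimum of $x_{j,k}$ over $1\le j\le T$ with $|j-i|\le w$. Set

$$
\Delta_{i,k}=\max(U_{i,k}-x_{i,k},\,x_{i,k}-L_{i,k})=\max_{|j-i|\le w}|x_{j,k}-x_{i,k}|,
$$

$$
R^2=\sum_i\|\Delta_i\|^2,\qquad M=\max_i\|\Delta_i\|,\qquad S=\sqrt{R^2-M^2}.
$$

Since the band is symmetric,

$$
\|x_i-x_j\|\le\min(\|\Delta_i\|,\|\Delta_j\|)\qquad\text{whenever }|i-j|\le w.\tag{3}
$$

**Certification Goal.** For $r\ge0$, let $\underline p=\Phi(\Phi^{-1}(p)-r/\sigma)$ and $\overline p=\Phi(\Phi^{-1}(p)+r/\sigma)$. The hypothesis of [1] is

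$$
h_{\underline p}(x)>\gamma\ \text{ if }d(x)=1,\qquad\quad h_{\overline p}(x)\le\gamma\ \text{ if }d(x)=0.\tag{H}
$$

The *published theorem* asserts that (H) implies $d(x')=d(x)$ whenever $\mathrm{DTW}(x,x')\le e$, with $e$ as in (1).

### 3.2 Theoretical Analysis

Lemma 3.1 controls the smoothed score on a Euclidean ball, and Lemma 3.2 places a DTW ball inside it. Theorem 3.3 combines them.

**Euclidean Certificate.** The smoothing step reduces to one pointwise inequality.

**Lemma 3.1.** *If $\|y-y'\|\le r$, then $h_{\Phi(a)}(y)\le h_{\Phi(a+r/\sigma)}(y')$ for every $a\in\mathbb R$.*

*Proof.* Write $y'=y+\sigma sv$ with $\|v\|=1$ and $0\le s\le r/\sigma$. Take any $u$ with $\mathbb P[f(y+\eta)\le u]\le\Phi(a)$. Put $Z=\langle v,\eta\rangle/\sigma$ and

$$
G=\mathbf 1\{f(y+\eta)\le u\},\qquad H=\mathbf 1\{Z\ge-a\},\qquad \Lambda(t)=\exp(st-s^2/2).
$$

The function $\Lambda$ is nondecreasing. Also $G-H\le0$ when $Z\ge-a$, and $G-H\ge0$ otherwise. Hence $(G-H)\Lambda(Z)\le(G-H)\Lambda(-a)$. Weighting by $\Lambda(Z)$ shifts the mean of the Gaussian $\eta$ to $\sigma sv$, so taking expectations gives

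$$
\mathbb P[f(y'+\eta)\le u]-\Phi(a+s)\le\Lambda(-a)\big(\mathbb P[f(y+\eta)\le u]-\Phi(a)\big)\le0.
$$

Thus $u\le h_{\Phi(a+r/\sigma)}(y')$. Take the supremum over $u$. ∎

**From DTW to Euclidean Distance.** By (3), re-timing $x$ within the band moves it by at most $R$. A monotone re-timing has a fixed point, which lets us save the largest term of $R^2$.

**Lemma 3.2.** *For all $x,x'$, we have $\|x-x'\|\le \mathrm{DTW}(x,x')+S$.*

*Proof.* In an optimal alignment, let $\phi(j)$ be the least $i$ paired with $j$, and put $z_j=x_{\phi(j)}$. The pairs $(\phi(j),j)$ are distinct members of the alignment, so $\|z-x'\|\le\mathrm{DTW}(x,x')$.

Choose $j_0$ with $\|\Delta_{j_0}\|=M$ and iterate $j_{k+1}=\phi(j_k)$. Because $\phi$ is nondecreasing, this sequence is monotone. It therefore runs through distinct indices $j_0,\dots,j_m$ and stops at a fixed point $j_m$. By (3),

$$
\|x_j-z_j\|\le
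\begin{cases}
\|\Delta_{j_{k+1}}\|,& j=j_k,\ k<m,\\
0,& j=j_m,\\
\|\Delta_j\|,&\text{otherwise.}
\end{cases}
$$

Each index other than $j_0$ occurs exactly once on the right, and $j_0$ does not occur. Hence $\|x-z\|^2\le R^2-M^2$, and the triangle inequality finishes the proof. ∎

**DTW Certificate.**

**Theorem 3.3.** *Let $f$ be any deterministic or random score, and suppose (H) holds at $x$.*

*(a) Under the printed definition, $d(x')=d(x)$ whenever $\mathrm{DTW}(x,x')\le r$. In particular, the published theorem holds.*

*(b) Under the standard definition, $d(x')=d(x)$ whenever*

$$
\mathrm{DTW}(x,x')\le r-\sqrt{R^2-M^2}.
$$

*In particular, the published theorem holds under condition (2).*

*Proof.* If $\|x-x'\|\le r$, Lemma 3.1 applied to $(x,x')$ and to $(x',x)$ gives

$$
h_{\underline p}(x)\le h_p(x')\le h_{\overline p}(x),
$$

so $d(x')=d(x)$ by (H).

For (a), a path with $T$ pairs must raise both indices at each of its $T-1$ steps. Hence $\mathrm{DTW}(x,x')=\|x-x'\|$. Also $e\le r$, because $M\le R$.

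For (b), Lemma 3.2 gives $\|x-x'\|\le r$. Condition (2) is the inequality $e\le r-S$ rearranged (Appendix A). ∎

### 3.3 Implementation

The correction changes only the final formula in the procedure of [1]. Report the radius $r-S$ if it is nonnegative, and report no certificate otherwise. A radius of zero is itself a claim, since distinct series can have DTW distance zero. If sampling establishes (H) with confidence $1-\alpha$, the certificate has the same confidence. When $S<r\le R$, the new radius is positive although (1) is zero.

## 4 Tightness and Counterexamples

We now show that Theorem 3.3(b) cannot be extended. This section uses standard DTW. The counterexamples also apply to DTW without a band, since removing the band can only decrease the distance.

**Settings.** The inputs are univariate staircases, and the scores are affine. For a unit vector $v$, the score $f(y)=\langle v,y-x\rangle-\sigma\Phi^{-1}(p)$ satisfies

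$$
h_p(y)=\langle v,y-x\rangle,\qquad h_{\overline p}(x)=r.\tag{4}
$$

The attacks use the *delay alignment*. It consists of $(\max(1,j-w),\,j)$ for $1\le j\le T$, followed by $(i,T)$ for $T-w<i\le T$.

### 4.1 Results

**The published radius fails at the default hyperparameters.** As in [1], take $T=50$, $w=4$ and $\sigma=p=1/2$. Let

$$
x_i=\frac1{10}\min\Big(\Big\lceil\frac{i-1}4\Big\rceil,\,9\Big),\qquad
f(y)=\frac16\sum_{j=2}^{37}(x_j-y_j),\qquad \gamma=1.1.
$$

Then $\Delta_i=0.1$ for $i\le37$ and $\Delta_i=0$ afterwards, so $M=0.1$ and $R^2=0.37$. By (4), $d(x)=0$ and (H) holds with $r=1$. Formula (1) gives $e=\sqrt{0.64}-0.1=0.7$.

Obtain $x'$ by lowering $x_2,\dots,x_{37}$ by $0.2$. Along the delay alignment, 36 pairs differ by $0.1$ and all others agree. Therefore

$$
\mathrm{DTW}(x,x')\le0.6<e,\qquad\text{but}\qquad h_p(x')=1.2>\gamma.
$$

The decision changes strictly inside the published radius. Theorem 3.3(b) certifies $0.4$ here.

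**The corrected radius is optimal.** The same construction works for general parameters.

**Proposition 4.1.** *Fix $p$, $\sigma$, $w\ge1$, $r\ge0$, $M>0$ and $S\ge\sqrt w\,M$. There are an input $x$ with statistics $M,S$, an affine score and a threshold satisfying (H), with the following property. For every $t\ge0$ with $t>r-S$, some $x'$ has $\mathrm{DTW}(x,x')\le t$ and $d(x')\ne d(x)$.*

*Proof.* Choose $M=a_1\ge\dots\ge a_n=0$ with $w\sum_ka_k^2=S^2$, by taking as many copies of $M$ as fit, then a remainder, then zero. Let $x$ consist of a single $0$, called block $0$, followed by $n$ blocks of length $w$. Block $k$ has the constant value $a_1+\dots+a_k$.

For $i$ in block $k\ge1$, the window around $i$ meets block $k-1$ and lies within blocks $k-1,k,k+1$. Since the increments are nonincreasing, $\Delta_i=a_k$. Also $\Delta_1=M$. The largest slack is therefore $M$, and $R^2=M^2+S^2$, as required.

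Put $z_j=x_{\max(1,j-w)}$. Then $z-x$ equals $-a_k$ on block $k\ge1$ and vanishes on block $0$, so $v=(z-x)/S$ is a unit vector. Use the score in (4) with $\gamma=r$. Then $d(x)=0$ and (H) holds.

Let $x'=z+tv$. The first $T$ pairs of the delay alignment have total squared cost $t^2$. The other pairs cost nothing, because $x$ is constant on its last block and $a_n=0$ gives $x'_T=x_T$. Thus $\mathrm{DTW}(x,x')\le t$, while $h_p(x')=S+t>\gamma$. ∎

**Condition (2) is the exact range of the published theorem.**

**Corollary 4.2.** *Let $r\ge0$, and let $(R,M)$ be the statistics of some input. A radius $t\ge0$ is valid for all instances of (H) with the triple $(r,R,M)$ if and only if $t\le r-S$. In particular, the published theorem holds for all such instances if and only if (2) holds.*

*Proof.* Sufficiency is Theorem 3.3(b). For necessity, let $t>r-S$. If $M=0$, then $S=0$. Take a constant $x$, any unit vector $v$, the score in (4), $\gamma=r$ and $x'=x+tv$.

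If $M>0$, Proposition 4.1 applies with $w=1$ once we know that $S\ge M$. Choose $j$ with $\|\Delta_j\|=M$. For each channel $k$ with $\Delta_{j,k}>0$, some $i\ne j$ with $|i-j|\le w$ satisfies $|x_{i,k}-x_{j,k}|=\Delta_{j,k}$. Then $\Delta_{i,k}\ge\Delta_{j,k}$. Summing squares over the channels gives $S^2=\sum_{i\ne j}\|\Delta_i\|^2\ge M^2$.

The last assertion is the case $t=e$. ∎

## 5 Conclusion and Limitations

A Gaussian comparison and a triangle inequality give the DTW radius $r-\sqrt{R^2-M^2}$, the best possible function of $r,R,M$. The theorem of Liu et al. follows in full under its printed definition, where DTW is simply Euclidean distance. Under standard DTW we prove it only in the range (2), because it is false outside that range.

Optimality is a worst-case statement over all lengths, windows and scores. Further information about the input or the detector may permit a larger radius. As in [1], the certified DTW ball lies inside the Euclidean ball already certified by smoothing. We have not rerun the experiments of [1]. Their detection scores do not depend on (1), but their certified radii and certified metrics need to be recomputed.

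## Appendix A: Comparison of the Two Radii

We check that $e\le r-S$ is equivalent to (2).

- If $r<S$, both fail, since $e\ge0$.
- If $S\le r\le R$, both hold. Here $e=0$, and $2(r-S)(S-M)\le2S(R-S)\le R^2-S^2=M^2$.
- If $r>R$, the inequality $e\le r-S$ reads $\sqrt{r^2-S^2}\le r-S+M$. Both sides are nonnegative, and squaring gives the equivalent inequality $2(r-S)(S-M)\le M^2$.

## Appendix B: The Error in the Published Proof

The Keogh bound $LB(x,x')$ is the Euclidean distance from $x'$ to the box $\prod_{i,k}[L_{i,k},U_{i,k}]$. The proof in [1, Appendix B] evaluates

$$
\inf\{LB(x,x'):\ \|x-x'\|>r\}
$$

by placing all of the excess over the envelope at one time step, and obtains (1).

For $r>R>0$, the infimum is in fact $r-R$. Every point of the box lies within $R$ of $x$, so the infimum is at least $r-R$. Some corner $c$ lies at distance exactly $R$. For $\rho>r$, the point $x+(\rho/R)(c-x)$ is at distance $\rho$ from $x$ and $\rho-R$ from $c$. Letting $\rho\downarrow r$ gives equality.

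This value is strictly smaller than $e$. The proof of Corollary 4.2 shows that $R^2\ge2M^2$, so $M<R$ and

$$
(r-R+M)^2<(r-R)^2+2R(r-R)+M^2=M^2+r^2-R^2.
$$

The published proof also assumes that $LB(x,x')<\mathrm{DTW}(x,x')$ whenever $x'\ne x$. This fails for constant $x$, where both sides equal $\|x-x'\|$.
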